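# THE APPROXIMATION PROPERTY IN BANACH SPACES OF D.C. FUNCTIONS AND QUASIDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Truong Xuan Duc Ha [5] showed that differences of convex positively homogeneous functions (d.c.h. functions) and quasidifferentiable functions (q.d. functions) form Banach spaces. The same paper identifies a space of d.c. functions on an interval, by differentiation, with a space of functions of bounded variation. One would like a similar identification in several variables, with a space of measures, with $BV(R^d)$, or at least with a complemented subspace of one of these.

We prove that there is none. In several variables these spaces lack Grothendieck's approximation property. More precisely, let $K$ be a convex cone and $\Omega$ a compact convex set in $R^n$.

- The spaces of d.c.h. functions and of total d.c.h. functions on $K$ have the approximation property if and only if $\dim K\le 2$.
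- The space of d.c. functions on $\Omega$ has it if and only if $\dim\Omega\le 1$.
- The space of q.d. functions on $\Omega$ fails it when $\dim\Omega\ge 3$.

In all the negative cases even the compact approximation property fails. In particular, this happens for the space of differences of support functions of convex bodies in $R^3$.

Section 1 fixes the notation and introduces a space $H$ built from the real line by $\ell_1$-sums and $\ell_\infty$-sums. In Section 2 we show that $H$ fails the compact approximation property. In Section 3 we realize $H$ by second derivatives of convex functions of two variables.

The main theorems are in Section 4. They also cover differences of separately convex functions and of plurisubharmonic functions in at least two variables. Section 5 treats the low dimensions and completes the two equivalences above.

## 1. D.C.H. FUNCTIONS AND HANNER SPACES

All spaces are real, and $B_X$ is the closed unit ball of $X$. The dimension of a convex set is that of its affine hull.

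DEFINITION 1.1 ([5]). *Let $K\subset R^n$ be a convex cone. The space $DCH(K)$ consists of the functions $h=g^1-g^2$, where $g^1,g^2$ are convex and positively homogeneous on $K$ and bounded on its unit vectors. Its norm is*
$$\|h\|=\inf_{h=g^1-g^2}\Big\{\sup_{u\in K,\,|u|=1}|g^1(u)|+\sup_{u\in K,\,|u|=1}|g^2(u)|\Big\}.$$
*The space $\widetilde{DCH}(K)$ of total d.c.h. functions consists of the restrictions to $K$ of elements of $DCH(R^n)$, with the quotient norm.*

DEFINITION 1.2 ([5]). *Let $\Omega\subset R^n$ be compact and convex, and let $K_x$ be its cone of feasible directions at $x$. The space $DC(\Omega)$ consists of the differences $g^1-g^2$ of continuous convex functions on $\Omega$, normed by $\inf\{\sup|g^1|+\sup|g^2|\}$. The space $qC^{(1)}_\Omega$ consists of the directionally differentiable functions $f$ with $f'(x,\cdot)\in\widetilde{DCH}(K_x)$ for all $x\in\Omega$ and*
$$\|f\|=\sup_\Omega|f|+\sup_{x\in\Omega}\|f'(x,\cdot)\|_{\widetilde{DCH}(K_x)}<\infty .$$

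These are Banach spaces [5, §3]; for $DC(\Omega)$ this is attributed there to Nguyen Dinh Dan. By the closed graph theorem, any other complete norm with continuous point evaluations is equivalent to the given one. Our results therefore do not depend on the choice of such a norm.

DEFINITION 1.3. *A Banach space $X$ has the approximation property (AP) if its identity $I$ can be approximated, uniformly on each compact set, by bounded operators of finite rank. It has the bounded approximation property if these operators can be chosen with a common bound on their norms. It has the compact approximation property (CAP) if $I$ can be so approximated by compact operators.*

The AP implies the CAP. We say that $Y$ is *complemented in* $X$ if the identity of $Y$ is a composition of bounded operators $Y\to X\to Y$. In that case $Y$ inherits each of the three properties from $X$.

DEFINITION 1.4. *A Hanner space is a normed space obtained from $R$ by finitely many operations $\oplus_1$ and $\oplus_\infty$. We denote by $H$ the $\ell_\infty$-sum of a sequence in which every Hanner space occurs infinitely often.*

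A Hanner space is $R^\Gamma$, for a finite set $\Gamma$, with a norm depending only on the absolute values of the coordinates. Its dual is the Hanner space obtained by interchanging $\oplus_1$ and $\oplus_\infty$. Its unit ball is a polytope; see [6, 7].

*Remark 1.1.* The first space without the AP was constructed by Enflo [4]. Szankowski constructed a Banach lattice without it [13] and proved that $B(\ell_2)$ fails it [14]. Recent preprints add $H^\infty$ [10] and the reduced $C^*$-algebra of $SL_3(\mathbb Z)$ [3]. In the other direction, $BV(R^d)$ has the bounded approximation property for every $d$ [1]. The d.c. functions on an interval were identified with measures in [5, 15, 16]. To our knowledge, the question has not been settled before for d.c. functions of several variables.

## 2. THE SPACE $H$

This section is devoted to the following theorem.

THEOREM 2.1. *The space $H$ fails the CAP.*

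For $u=\sum x_i^*\otimes x_i\in X^*\otimes X$ and an operator $T$ on $X$, put $u(T)=\sum x_i^*(Tx_i)$. Let $\pi(u)$ be the infimum of $\sum\|x_i^*\|\,\|x_i\|$ over all representations of $u$. We use the classical trace criterion.

LEMMA 2.1. *Let $u_k\in X^*\otimes X$ satisfy $\sum_k\pi(u_k-u_{k-1})<\infty$, $u_k(I)=1$ for all $k$, and $u_k(T)\to0$ for every compact $T$. Then $X$ fails the CAP.*

*Proof.* Represent $u_1$ and the successive differences nearly optimally, and rescale the factors. This gives $x_i\to0$ and $x_i^*$ with $\sum\|x_i^*\|<\infty$ such that $\lim u_k(T)=\sum x_i^*(Tx_i)$ for every bounded $T$. For compact $T$ we get
$$1=\sum x_i^*(x_i-Tx_i)\le\Big(\sum\|x_i^*\|\Big)\sup_i\|x_i-Tx_i\|.$$
The set $\{x_i\}\cup\{0\}$ is compact, so the lemma follows. ∎

**I. The spaces.** Let $F_k$ be the field with $2^{4k}$ elements and let $\Sigma_k=F_k^3$. We write elements of $\Sigma_k$ as $\omega_k=(a_k,b_k,c_k)$. For odd $N$, give $W_N=\Sigma_1\times\dots\times\Sigma_N$ the uniform probability.

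For $f:W_N\to R$, define $\|f\|$ by applying to $|f|$ the mean over $\omega_1$, then the maximum over $\omega_2$, then the mean over $\omega_3$, and so on. Define $\|f\|_*$ in the same way with means and maxima interchanged. Both norms are monotone in $|f|$, both equal $1$ at the constant $1$, and
$$|\mathbb E(fg)|\le\|f\|\,\|g\|_* .$$

The space $E_N=(R^{W_N},\|\cdot\|)$ is isometric to a Hanner space. Hence
$$X=\Big(\bigoplus_{N\text{ odd}}E_N\Big)_\infty$$
is complemented in $H$, and it suffices to treat $X$.

Fix a free ultrafilter $\mathcal U$ on the odd integers. A *label of level $k$* is a family $\xi$ of maps $\xi^N:W_N\to S$, for odd $N\ge k$, into one finite set $S$. For $s\in S$, let $e_s\in X$ have components $1_{\{\xi^N=s\}}$ for $N\ge k$ and $0$ for $N<k$. Put
$$e_s^*(x)=\lim_{\mathcal U}\mathbb E\big(1_{\{\xi^N=s\}}x_N\big),\qquad u(\xi)=\sum_{s\in S}e_s^*\otimes e_s .$$
Then $u(\xi)(I)=1$.

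Let $B\subset S$, let $\phi$ be a permutation of $S$, and let $\epsilon_s$ be independent random signs. Then
$$\sum_{s\in B}e^*_{\phi s}\otimes e_s=\mathbb E_\epsilon\Big(\sum_{s\in B}\epsilon_se^*_{\phi s}\Big)\otimes\Big(\sum_{s\in B}\epsilon_se_s\Big).\tag{2.1}$$
Consequently
$$\pi\Big(\sum_{s\in B}e^*_{\phi s}\otimes e_s\Big)\le\sup_N\|1_{\{\xi^N\in\phi B\}}\|_*\cdot\sup_N\|1_{\{\xi^N\in B\}}\|.\tag{2.2}$$

**II. Coarsening a label.** For $k\ge2$, fix a set $G_k\subset F_k\setminus\{0\}$ with $2^{4k-4}$ elements and a bijection $F_{k-1}\to G_k$. Let $p_k,q_k\in G_k$ be the images of $b_{k-1},c_{k-1}$.

The next lemma exploits the fact that $\omega_{k-1}$ and $\omega_k$ are measured in opposite norms.

LEMMA 2.2. *Let $k\ge2$, and let $\xi=(v,w,w',r)$ be a label of level $k$ with values in $S=F_k\times G_k\times G_k\times S_0$, where $(w,w')$ is $(p_k,q_k)$ or $(q_k,p_k)$. Assume the following.*

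1) *$v=t+v_0$, where $t$ is one of $a_k,b_k,c_k$, and $v_0$ depends only on $w'$ and on the coordinates of $\omega_k,\dots,\omega_N$ other than $t$.*

2) *An additive subgroup $A\subset F_k$ acts on $S$ by maps of the form*
$$\phi_\alpha(v,w,w',r)=(v+\alpha w,\ w,\ w',\ \rho_\alpha r).$$

*Let $\eta$ be the label of level $k$ that records the $A$-orbit of $\xi$. Then*
$$\pi\big(u(\eta)-u(\xi)\big)\le|A|/|G_k| .$$

*Proof.* The action is free because $w\ne0$. Therefore
$$u(\eta)-u(\xi)=\sum_{\alpha\ne0}\ \sum_{s\in S}e^*_{\phi_\alpha s}\otimes e_s .\tag{2.3}$$
Fix $\alpha\neq0$. For $c\in F_k$ and $d\in G_k$ put
$$B_{c,d}=\{v=c,\ w'=d\},\qquad B'_{c,d}=\phi_\alpha B_{c,d}=\{v=c+\alpha w,\ w'=d\}.$$
Each of these two families partitions $S$. Since the characteristic is $2$, we also have $\phi_\alpha B'_{c,d}=B_{c,d}$.

Of the norms $\|\cdot\|$ and $\|\cdot\|_*$, let $\|\cdot\|'$ be the one that takes the mean over $\omega_k$. The other one, $\|\cdot\|''$, takes the mean over $\omega_{k-1}$.

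The event $\{\xi^N\in B_{c,d}\}$ is contained in the event $\{t+v_0|_{w'=d}=c\}$. The latter depends only on $\omega_k,\dots,\omega_N$. By 1), its indicator has mean $1/|F_k|$ over $\omega_k$. Thus
$$\|1_{\{\xi^N\in B_{c,d}\}}\|'\le 1/|F_k| .$$

The event $\{\xi^N\in B'_{c,d}\}$ does not depend on $\omega_1,\dots,\omega_{k-2}$. Once $\omega_k,\dots,\omega_N$ are fixed, it determines $w'$, then $v$, and then $w=(v-c)/\alpha$. Thus
$$\|1_{\{\xi^N\in B'_{c,d}\}}\|''\le 1/|G_k|^2 .$$

Split the inner sum in (2.3) according to the sets $B_{c,d}$ if $k$ is odd, and according to the sets $B'_{c,d}$ if $k$ is even. By (2.2), each of the $|F_k||G_k|$ pieces has $\pi$-norm at most $|F_k|^{-1}|G_k|^{-2}$. The inner sum therefore has $\pi$-norm at most $1/|G_k|$. Summing over $\alpha$ completes the proof. ∎

**III. Proof of Theorem 2.1.** For $k\ge2$, fix a surjective additive map $\lambda_k:F_k\to\mathbb Z_2^k$ and an injective additive map $\iota_k:\mathbb Z_2^{3k+1}\to F_k$. The kernel of $\lambda_k$ has $2^{3k}$ elements.

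On $W_N$ we define functions $m_k$ with values in $\mathbb Z_2^{k+1}$. Start from $m_N=0$, and for $k=N,\dots,2$ put
$$\begin{aligned}
\mu_k&=\big(m_k,\ \lambda_k(b_k/p_k),\ \lambda_k(c_k/p_k)\big)\in\mathbb Z_2^{3k+1},\\
v_k&=a_k+p_k\,\iota_k(\mu_k),\\
m_{k-1}&=\lambda_k(v_k/q_k).
\end{aligned}\tag{2.4}$$
By downward induction,
$$m_k\text{ depends only on }b_k,c_k,\omega_{k+1},\dots,\omega_N.\tag{2.5}$$
Consider the labels $\xi_k=(m_k,\omega_k,\dots,\omega_1)$ of level $k$, and put $u_k=u(\xi_k)$. We verify the hypotheses of Lemma 2.1.

*Successive differences.* Fix $k\geq2$. Write $\omega'=(\omega_{k-1},\dots,\omega_1)$, which determines $p_k$ and $q_k$. We apply Lemma 2.2 four times.

1. Take $v=b_k$, $w=p_k$, $A=\ker\lambda_k$, with trivial $\rho_\alpha$. This replaces $b_k$ by $\lambda_k(b_k/p_k)$.
2. Do the same with $v=c_k$. The label is now $(a_k,\mu_k,\omega')$.
3. Take $v=a_k$, $w=p_k$, $A=\iota_k(\mathbb Z_2^{3k+1})$, and let $\rho_\alpha$ add $\iota_k^{-1}(\alpha)$ to $\mu_k$. The orbits are the fibres of the map $(a_k,\mu_k,\omega')\mapsto(v_k,\omega')$. The label is now $(v_k,\omega')$.
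4. Take $v=v_k$, $w=q_k$, $A=\ker\lambda_k$, with trivial $\rho_\alpha$. Condition 1) holds with $t=a_k$, by (2.4) and (2.5). The label is now $\eta=(m_{k-1},\omega')$.

Adding the four estimates gives
$$\pi\big(u(\eta)-u_k\big)\le\frac{3\cdot2^{3k}+2^{3k+1}}{2^{4k-4}}=80\cdot2^{-k}.$$

The label $\eta$ is $\xi_{k-1}$ restricted to $N\ge k$. If $k$ is odd, then $u(\eta)=u_{k-1}$.

If $k$ is even, the vectors $e_s$ of $\xi_{k-1}$ have an additional component, in $E_{k-1}$. There $m_{k-1}=0$, so
$$u_{k-1}-u(\eta)=\sum_{\omega'\in W_{k-1}}e^*_{(0,\omega')}\otimes 1_{\{\omega'\}},\qquad 1_{\{\omega'\}}\in E_{k-1}.$$
Now let $N>k$. By (2.4) and (2.5), $m_{k-1}$ is uniformly distributed in $\mathbb Z_2^k$ when $a_k$ varies and all other coordinates are fixed. Since $\|\cdot\|_*$ takes the mean over $\omega_k$,
$$\|e^*_{(0,\omega')}\|\le2^{-k}\prod_{j<k,\ j\text{ even}}|\Sigma_j|^{-1},\qquad \|1_{\{\omega'\}}\|=\prod_{j<k,\ j\text{ odd}}|\Sigma_j|^{-1}.$$
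Hence $\pi(u_{k-1}-u(\eta))\le2^{-k}$. In both cases
$$\pi(u_k-u_{k-1})\le81\cdot2^{-k}.$$

*Compact operators.* Let $e_s,e_s^*$ now belong to $\xi_k$, and put $\delta_k=\max_s\|e^*_s\|$. Each event $\{\xi_k^N=s\}$ fixes $\omega_j$ for all even $j\le k$, so $\delta_k\to0$.

The vectors $f_\epsilon=\sum\epsilon_se_s$ and the functionals $g_\epsilon=\sum\epsilon_se_s^*$ have norm at most $1$. Therefore, for $x\in X$,
$$\mathbb E_\epsilon|g_\epsilon(x)|^2=\sum_s|e^*_s(x)|^2\le\delta_k\|x\|\sum_s|e^*_s(x)|\le\delta_k\|x\|^2 .$$
Let $T$ be compact, and let $x^1,\dots,x^l$ be a $\theta$-net of $T(B_X)$. By (2.1),
$$|u_k(T)|=|\mathbb E_\epsilon\, g_\epsilon(Tf_\epsilon)|\le\theta+\sum_{i}\mathbb E_\epsilon|g_\epsilon(x^i)|\le\theta+\delta_k^{1/2}\sum_i\|x^i\| .$$
Thus $u_k(T)\to0$, and Lemma 2.1 applies. ∎

*Remark 2.1.* Telescoping averaged traces is Enflo's method [4]. Estimating the off-diagonal terms by random signs, as in (2.1), is taken from Szankowski's lattice [13]; see also [9, §1.g]. Labels over finite fields, transmitted along a tree, also occur in a different construction in [10]. What is specific here is Lemma 2.2 and the recursion (2.4). They produce the obstruction from alternating means and maxima alone, and these are the two operations that we can realize with convex functions.

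## 3. HANNER SPACES AND SECOND DERIVATIVES

We write $z=(x,y)$ for a point of $R^2$. In this section, "periodic" means smooth and of period $1$ in each variable, and $\langle f\rangle$ is the mean of a periodic function $f$.

The next lemma represents $\oplus_1$ by vertical stripes and $\oplus_\infty$ by horizontal stripes. The loss can be made arbitrarily small, whatever the number of operations.

LEMMA 3.1. *Let $E=R^\Gamma$ be a Hanner space and let $0<\varepsilon<1$. There are periodic functions $A_\gamma,M_\gamma\ge0$, $\gamma\in\Gamma$, with the following properties.*

1) *$A_\gamma M_{\gamma'}=0$ for $\gamma\ne\gamma'$, and $\langle A_\gamma M_\gamma\rangle\ge1-\varepsilon$.*

2) *For every $a\in B_E$ there is a periodic $\varphi$ with*
$$1+\varphi_{xx}\ge\sum|a_\gamma|A_\gamma-\varepsilon,\qquad|\varphi_{xy}|\le\varepsilon,\qquad|\varphi_{yy}|\le\varepsilon .$$

3) *For every $b\in B_{E^*}$ there is a periodic $\psi$ with*
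$$1+\psi_{yy}\ge\sum|b_\gamma|M_\gamma-\varepsilon,\qquad|\psi_{xy}|\le\varepsilon,\qquad|\psi_{xx}|\le\varepsilon .$$

*The functions $\varphi$ and $\psi$ can be taken from the convex hull of a finite set.*

*Proof.* Conditions 2) and 3) are preserved by convex combinations. It is therefore enough to satisfy them at the finitely many extreme points of $B_E$ and $B_{E^*}$. This also gives the last assertion.

We use induction on $\dim E$. For $E=R$ take $A=M=1$ and $\varphi=\psi=0$. The statement is unchanged when $(E,A,x)$ and $(E^*,M,y)$ are interchanged. In the inductive step we may therefore assume that $E=E_1\oplus_1E_2$, with $E_i=R^{\Gamma_i}$.

Choose periodic functions $\alpha_i,\beta_i$ of $x$ alone, $i=1,2$, such that
$$0\le\beta_i\le1,\qquad\beta_1\beta_2=0,\qquad\alpha_i\ge0,\qquad\alpha_i\beta_i=\alpha_i,\qquad\langle\alpha_i\rangle=1 .$$
Let $\theta_i(x)$ be periodic with $\theta_i''=\alpha_i-1$. Put $\varepsilon_0=\varepsilon/(2\max_i\sup\alpha_i)\le\varepsilon/2$. Let $A^i_\gamma,M^i_\gamma$ be given by the lemma for $E_i$ and $\varepsilon_0$. For a large integer $\nu$ and $\gamma\in\Gamma_i$, put
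$$A_\gamma(z)=\alpha_i(x)A^i_\gamma(\nu z),\qquad M_\gamma(z)=\beta_i(x)M^i_\gamma(\nu z).$$

Then $A_\gamma M_{\gamma'}=0$ for $\gamma\ne\gamma'$. As $\nu\to\infty$,
$$\langle A_\gamma M_\gamma\rangle\to\langle A^i_\gamma M^i_\gamma\rangle\ge1-\varepsilon_0 .$$
So 1) holds for large $\nu$.

An extreme point $a$ of $B_E$ lies in one summand $E_i$. Let $\varphi^i$ correspond to it, and put
$$\varphi(z)=\theta_i(x)+\nu^{-2}\alpha_i(x)\varphi^i(\nu z).$$
Up to uniform errors $O(1/\nu)$, the functions $1+\varphi_{xx}$, $\varphi_{xy}$, $\varphi_{yy}$ equal
$$\alpha_i(x)\big(1+\varphi^i_{xx}(\nu z)\big),\qquad\alpha_i(x)\varphi^i_{xy}(\nu z),\qquad\alpha_i(x)\varphi^i_{yy}(\nu z),$$
respectively. Since $\alpha_i\varepsilon_0\le\varepsilon/2$, condition 2) holds for large $\nu$.

An extreme point of $B_{E^*}$ is a pair $(b^1,b^2)$ with $b^i\in B_{E_i^*}$. Let $\psi^i$ correspond to $b^i$, and put
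$$\psi(z)=\nu^{-2}\sum_i\beta_i(x)\psi^i(\nu z).$$
Since $\beta_1+\beta_2\le1$,
$$1+\psi_{yy}\ge\sum_i\beta_i(x)\big(1+\psi^i_{yy}(\nu z)\big)\ge\sum_\gamma|b_\gamma|M_\gamma-\varepsilon_0 .$$
Moreover $|\psi_{xy}|$ and $|\psi_{xx}|$ are at most $\varepsilon_0+O(1/\nu)$. So 3) holds for large $\nu$. ∎

Put $Q=[0,1]^2$ and $D=(-1,2)^2$. A function is *separately convex* if it is convex on every segment of its domain parallel to a coordinate axis. A bounded separately convex function on $D$ is locally Lipschitz.

THEOREM 3.1. *There are a linear map $J$ from $H$ into the continuous functions on $R^2$ that vanish outside $Q$, a linear map $P$ from $C(D)$ into the product of the summands of $H$, and a constant $C$, with the following properties.*

1) *For every $a\in B_H$ there is a continuous $\Phi$, vanishing outside $Q$, such that $|\Phi|\le1$, $|Ja|\le1$, and both functions $2|z|^2+\Phi\pm Ja$ are convex on $R^2$.*

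2) *If $g$ is bounded and separately convex on $D$, then $Pg\in H$ and $\|Pg\|\le C\sup_D|g|$.*

3) *$PJa=a$ for all $a\in H$.*

*Proof.* Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and put $\kappa=(\int\chi^2)^2$.

Let $E=R^\Gamma$ be the $N$-th summand of $H$, $N\ge1$. Put
$$\varepsilon=2^{-N},\qquad R_N=(0,1)\times(\varepsilon,2\varepsilon),\qquad\chi_N(z)=\chi(x)\chi(y/\varepsilon-1).$$
The strips $R_N$ are disjoint, $\chi_N\in C^\infty_c(R_N)$, and $\int\chi_N^2=\kappa\varepsilon$.

Apply Lemma 3.1 to $E$ and $\varepsilon$. With the functions $\varphi,\psi$ of that lemma associate
$$\tilde\varphi=\nu^{-2}\chi_N\,\varphi(\nu\,\cdot),\qquad\tilde\psi=\nu^{-2}\chi_N\,\psi(\nu\,\cdot).$$
The last assertion of the lemma lets us fix $\nu$ so large that the following hold for all $a\in B_E$, $b\in B_{E^*}$ and $\gamma\in\Gamma$:

- $|\tilde\varphi|\le\varepsilon$;
- the entries of $D^2\tilde\varphi-\chi_N(D^2\varphi)(\nu\,\cdot)$ and of $D^2\tilde\psi-\chi_N(D^2\psi)(\nu\,\cdot)$ are at most $\varepsilon/2$ in absolute value;
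- $\int\chi_N^2\,(A_\gamma M_\gamma)(\nu z)\,dz>\kappa\varepsilon/3$.

For $\tau>0$ define
$$f_\gamma=-\tau^{-2}\cos(\tau x)\,\chi_NA_\gamma(\nu z),\qquad h_\gamma=\cos(\tau x)\,\chi_NM_\gamma(\nu z),\qquad d_\gamma=\int(f_\gamma)_{xx}\,h_\gamma,$$
and put $J_Na=\sum a_\gamma f_\gamma$. As $\tau\to\infty$,
$$D^2J_Na=\operatorname{diag}\Big(\cos(\tau x)\chi_N\sum a_\gamma A_\gamma(\nu z),\ 0\Big)+O(1/\tau),\tag{3.1}$$
uniformly for $a\in B_E$. Also
$$d_\gamma\to\tfrac12\int\chi_N^2\,(A_\gamma M_\gamma)(\nu z)\,dz .$$
Fix $\tau$ so large that $d_\gamma\ge\kappa\varepsilon/6$ and that, for $a\in B_E$, we have $|J_Na|\le\varepsilon$ and the error in (3.1) has entries at most $\varepsilon/2$ in absolute value.

Finally, define
$$(P_Ng)_\gamma=d_\gamma^{-1}\int g\,(h_\gamma)_{xx},\qquad Pg=(P_Ng)_N,\qquad Ja=\sum_NJ_Na^N\quad\text{for }a=(a^N)\in H.$$
The series converges uniformly.

*Proof of* 3). For $\gamma\neq\gamma'$, the function $h_{\gamma'}$ vanishes on the open set $\{f_\gamma\ne0\}$, and so do its derivatives. Hence $P_NJ_N$ is the identity. Since the strips are disjoint, $PJ$ is the identity.

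*Proof of* 1). Let $a\in B_H$, and let $\tilde\varphi_N$ correspond to $a^N$. By Lemma 3.1(2) and (3.1), the Hessian of $\tilde\varphi_N\pm J_Na^N$ has $xx$-entry at least $-1-2\varepsilon\ge-2$. Its other entries are at most $2\varepsilon\le1$ in absolute value. Adding four times the identity matrix makes this Hessian positive semidefinite.

The supports for different $N$ are disjoint, so all the functions
$$2|z|^2+\sum_{N\le L}\big(\tilde\varphi_N\pm J_Na^N\big)$$
are convex. Let $L\to\infty$ and take $\Phi=\sum\tilde\varphi_N$.

*Proof of* 2). Assume $|g|\le1$. After mollification we may suppose that $g$ is smooth, separately convex and bounded by $1$ on $[-\frac23,\frac53]^2$. Then $|g_x|,|g_y|\le3$ on $Q$. Since $g_{xx},g_{yy}\ge0$, it follows that
$$\int_{R_N}g_{xx}\le6\varepsilon,\qquad\int_{R_N}g_{yy}\le\int_Qg_{yy}\le6 .$$

Let $b\in B_{E^*}$. By Lemma 3.1(3) and the choice of $\nu$,
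$$\sum|b_\gamma h_\gamma|\le2+\tilde\psi_{yy},\qquad|\tilde\psi_{xx}|\le2\varepsilon\qquad\text{on }R_N .$$
Integration by parts gives $\int g_{xx}\tilde\psi_{yy}=\int g_{yy}\tilde\psi_{xx}$. Therefore
$$\Big|\sum b_\gamma(P_Ng)_\gamma\Big|\le\frac6{\kappa\varepsilon}\int_{R_N}g_{xx}\,(2+\tilde\psi_{yy})\le\frac6{\kappa\varepsilon}\,(12\varepsilon+12\varepsilon)=\frac{144}\kappa .$$
The bound does not depend on $b$ or $N$, which proves 2). ∎

*Remark 3.1.* Superposing stripes at widely separated scales is the familiar technique of lamination. See [2] for its use with separately convex functions. In Lemma 3.1 it is carried out for a norm and for its dual on the same stripes. This is what yields a projection as well as an embedding.

## 4. BANACH SPACES OF D.C.H., D.C. AND Q.D. FUNCTIONS

We now come to the main result.

THEOREM 4.1. *The space $H$ is complemented in each of the following spaces:*

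1) *$DCH(K)$ and $\widetilde{DCH}(K)$, for every convex cone $K\subset R^n$ with $\dim K\ge3$;*

2) *$DC(\Omega)$, for every compact convex $\Omega\subset R^n$ with $\dim\Omega\ge2$;*

3) *$qC^{(1)}_\Omega$, for every compact convex $\Omega\subset R^n$ with $\dim\Omega\ge3$.*

*Consequently all these spaces fail the CAP, and hence the AP.*

*Proof.* The last assertion follows from the others and Theorem 2.1.

1) For a continuous $f$ on $R^2$ vanishing outside $Q$, put $\hat f(z,t)=tf(z/t)$ for $t>0$ and $\hat f(z,t)=0$ for $t\le0$. This function is continuous and positively homogeneous on $R^3$. Let
$$G(z,t)=\max_{|\zeta|\le2}\big(4\,\zeta\cdot z-2|\zeta|^2t\big).$$
Then $G$ is sublinear on $R^3$ and equals $2|z|^2/t$ on the open convex cone $V=\{|z|<2t\}$.

Let $a\in B_H$, and take $\Phi$ from Theorem 3.1. Consider
$$g^\pm=G+\hat\Phi\pm\widehat{Ja}.$$
On $V$ we have $g^\pm(z,t)=t\,\Psi^\pm(z/t)$, where $\Psi^\pm=2|z|^2+\Phi\pm Ja$ is convex. So $g^\pm$ is convex on $V$.

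Outside the closed cone generated by $Q\times\{1\}$ we have $g^\pm=G$, and this cone lies in $V\cup\{0\}$. Thus $g^\pm$ is locally convex on $R^3\setminus\{0\}$. It is therefore convex on every line missing the origin and, by continuity, on $R^3$.

The functions $g^\pm$ are bounded on the unit sphere by an absolute constant, and $\widehat{Ja}=\frac12(g^+-g^-)$. Hence $a\mapsto\widehat{Ja}$ is a bounded operator from $H$ into $DCH(R^3)$.

Choose a nonzero point $u_0$ in the relative interior of $K$. Choose $u_1,u_2$ in the span of $K$ so that $u_0,u_1,u_2$ are linearly independent. If $u_1,u_2$ are short enough, the map
$$\sigma(x,y,t)=xu_1+yu_2+tu_0$$
sends $\overline D\times\{1\}$ into $K$. Let $L:R^n\to R^3$ be a linear left inverse of $\sigma$. Consider
$$H\longrightarrow DCH(R^n)\longrightarrow\widetilde{DCH}(K)\longrightarrow DCH(K)\longrightarrow H .\tag{4.1}$$
The first map is $a\mapsto\widehat{Ja}\circ L$, the second is restriction, and the third is inclusion. The last is $h\mapsto P\big(h(\sigma(\cdot,1))\big)$, which is bounded by Theorem 3.1(2). The composition is $PJ$, the identity of $H$.

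2) Choose affine maps $\sigma:R^2\to R^n$ and $L:R^n\to R^2$ such that $L\sigma$ is the identity and $\sigma(\overline D)\subset\Omega$. By Theorem 3.1, the operators
$$a\mapsto(Ja)\circ L\quad\text{and}\quad f\mapsto P(f\circ\sigma)$$
are bounded from $H$ to $DC(\Omega)$ and from $DC(\Omega)$ to $H$. Their composition is the identity.

3) Fix $x_0\in\Omega$ and let $K=K_{x_0}$, so that $\dim K=\dim\Omega\ge3$.

Let $g$ be sublinear on $R^n$ with $|g|\le1$ on the unit sphere. Then $g$ is $1$-Lipschitz. Hence each $g'(x,\cdot)$ is again sublinear on $R^n$ and bounded by $1$ on the unit sphere. It follows that $h\mapsto h(\cdot-x_0)|_\Omega$ is bounded from $DCH(R^n)$ into $qC^{(1)}_\Omega$.

The map $f\mapsto f'(x_0,\cdot)$ is a contraction from $qC^{(1)}_\Omega$ into $\widetilde{DCH}(K)$. The composition of these two maps is the restriction map in (4.1). So the identity of $H$ factors through $qC^{(1)}_\Omega$. ∎

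Spaces of measures, $L_p$-spaces, spaces of continuous functions on compact sets and, by [1], the spaces $BV(R^d)$ have the AP. We thus obtain the answer to the question raised at the beginning.

COROLLARY 4.1. *None of the spaces in Theorem 4.1 is complemented in a space of measures, an $L_p$-space with $1\le p\le\infty$, a space of continuous functions on a compact set, or $BV(R^d)$, for any $d$.*

The obstruction persists when convexity is relaxed.

THEOREM 4.2. *The space $H$ is complemented in each of the following spaces, which therefore fail the CAP.*

1) *Any Banach space $Y$ with continuous inclusions $DC(\Omega)\subset Y\subset DS(\Omega)$. Here $\Omega\subset R^n$, $n\ge2$, is a compact convex set with nonempty interior, and $DS(\Omega)$ is the space of differences $g^1-g^2$ of bounded separately convex functions, normed by $\inf\{\sup|g^1|+\sup|g^2|\}$.*

2) *The space of differences $g^1-g^2$ of integrable plurisubharmonic functions on a bounded domain $U\subset\mathbb C^n$, $n\ge2$, normed by $\inf\{\|g^1\|_{L_1}+\|g^2\|_{L_1}\}$.*

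*Proof.* 1) In the proof of Theorem 4.1(2), choose $\sigma$ so that it maps the coordinate directions of $R^2$ to coordinate directions of $R^n$. By Theorem 3.1(2), the operator $f\mapsto P(f\circ\sigma)$ is then bounded on $DS(\Omega)$.

2) After a translation and a dilation, $U$ contains the closed polydisc $\{|w_j|\le e^3,\ 1\le j\le n\}$. Write $z(w)=(\log|w_1|,\log|w_2|)$. Send $a\in H$ to $(Ja)(z(w))$, extended by zero where $w_1w_2=0$.

The function $2(e^{2x}+e^{2y})-2|z|^2$ is convex near $Q$. So for $a\in B_H$ the functions $2(e^{2x}+e^{2y})+\Phi\pm Ja$ are locally convex, hence convex, on $R^2$. It follows that
$$2(|w_1|^2+|w_2|^2)+(\Phi\pm Ja)(z(w))$$
is plurisubharmonic where $w_1w_2\neq0$. Near the set $w_1w_2=0$ it equals $2(|w_1|^2+|w_2|^2)$, so it is plurisubharmonic everywhere. It is bounded on $U$ independently of $a$. Our map is therefore bounded.

Conversely, let $g$ be integrable and plurisubharmonic on $U$. Let $\bar g(x,y)$ be its mean over the set
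$$|w_1|=e^x,\qquad|w_2|=e^y,\qquad|w_j|\le1\quad(j\ge3).$$
By the standard properties of such means, $\bar g$ is convex on $(-\infty,3)^2$ and nondecreasing in each variable. On $D$ it therefore lies between its means over $(-2,-1)^2$ and $(2,3)^2$. Both means are bounded in absolute value by a constant times $\|g\|_{L_1}$.

Thus $g\mapsto P\bar g$ extends to a bounded operator from the space of differences into $H$. It is a left inverse of the first map. ∎

*Remark 4.1.* Spaces of differences of plurisubharmonic functions were studied, together with those of d.c. functions, by Kiselman [8].

## 5. D.C.H. AND D.C. FUNCTIONS IN LOW DIMENSION

We finish by showing that the bounds on the dimension in Theorem 4.1(1) and (2) are exact. The next proposition is a variant of the known descriptions of d.c. functions on an interval [5, 15, 16].

PROPOSITION 5.1. *If $\dim K\le2$, then $DCH(K)$ and $\widetilde{DCH}(K)$ have the bounded approximation property. So does $DC(\Omega)$ if $\dim\Omega\le1$.*

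*Proof.* We exhibit a bounded operator, with finite-dimensional kernel, onto a closed subspace of finite codimension in a space of measures. This suffices, by the open mapping theorem.

If $\dim K\le1$, the spaces are finite-dimensional. Otherwise we may assume that $K\subset R^2$ has nonempty interior. Regard $h$ as a function of the polar angle on the set $\Theta$ of unit vectors interior to $K$, and put $\mu_h=h''+h$. Convexity on the interior of $K$ means $\mu_h\ge0$. The kernel of $h\mapsto\mu_h$ consists of functions that are linear on the interior of $K$, and so has dimension at most $4$.

*The whole plane.* For sublinear $g$, the measure $\mu_g$ has mass $\int g$. Hence $h\mapsto\mu_h$ is bounded.

Its range consists of the measures annihilating $\cos$ and $\sin$. Indeed, every nonnegative measure of this kind is $\mu_g$ for a sublinear $g$. For a signed one, add the same suitable point mass to its positive and negative parts.

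*Proper cones, total functions.* Now $\Theta$ is an open arc of length at most $\pi$. Every finite measure on $\Theta$ can be made to annihilate $\cos$ and $\sin$ by adding two signed point masses outside $\Theta$. So $h\mapsto\mu_h$ maps $\widetilde{DCH}(K)$ boundedly onto the finite measures on $\Theta$.

*Proper cones, all functions.* Let $\varrho$ be the distance to the endpoints of $\Theta$. Suppose that $g$ is bounded and $\mu_g\ge0$. Adding to $g$ a bounded second primitive of $g$ gives a bounded convex function on $\Theta$ with second derivative $\mu_g$. Hence $\int\varrho\,d\mu_g\le C\sup|g|$.

Conversely, let $\mu\ge0$ satisfy $\int\varrho\,d\mu<\infty$, and let $\theta_0$ be the midpoint of $\Theta$. The function
$$g(\theta)=\int_{\theta_0}^\theta\sin(\theta-s)\,d\mu(s),$$
where a possible atom at $\theta_0$ is counted on one side only, extends continuously to $\overline\Theta$ and satisfies $\mu_g=\mu$. So $h\mapsto\varrho\mu_h$ maps $DCH(K)$ boundedly onto the finite measures on $\Theta$.

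For $\Omega=[0,1]$ the same argument applies to the operator $f\mapsto t(1-t)f''$. ∎

Combining this with Theorem 4.1, we obtain the following.

THEOREM 5.1. *Let $K\subset R^n$ be a convex cone and $\Omega\subset R^n$ a compact convex set. Each of the spaces $DCH(K)$ and $\widetilde{DCH}(K)$ has the AP if and only if $\dim K\le2$. The space $DC(\Omega)$ has the AP if and only if $\dim\Omega\le1$. The same equivalences hold for the bounded and the compact approximation properties.*

The failure of the AP cannot be detected by uniform approximation, as the following proposition and its proof show.

PROPOSITION 5.2. *For every $n$, the space $DCH(R^n)$ is the dual of a separable Banach space on which the identity is a pointwise limit of contractions of finite rank.*

*Proof.* By the Arzelà–Ascoli theorem, the unit ball $B$ of $DCH(R^n)$ is compact for uniform convergence on the sphere. The Dixmier–Ng theorem [11] says that a normed space whose unit ball is compact in a Hausdorff locally convex topology is the dual of the space $Z$ of linear functionals continuous on that ball. Here $Z$ is a subspace of $C(B)$, hence separable.

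Let $T_m$ average the rotations and reflections $h\circ\rho$, $\rho\in O(n)$, against the probability density proportional to $(n+\operatorname{tr}\rho)^m$. These operators have finite rank because the densities are polynomials. They are contractions both in $DCH(R^n)$ and in the uniform norm.

The densities concentrate at the identity and $B$ is equicontinuous. So $T_mh\to h$ uniformly on the sphere, uniformly for $h\in B$. Each $\ell\in Z$ is uniformly continuous on $B$, and therefore $\ell\circ T_m\to\ell$ in $Z$. ∎

*Remark 5.1.* Our argument does not decide the AP for $qC^{(1)}_\Omega$ when $\dim\Omega$ is $1$ or $2$. Nor does it decide whether the spaces $DCH(R^n)$, $n\ge3$, are mutually isomorphic. For the facts of convex analysis used above, see [12].
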